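# Automatic Boundary Corrected Smoothing Splines: Risk Bounds for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

The boundary correction of Eubank and Speckman (1991) has a risk guarantee when the smoothing parameter is fixed. We prove finite sample guarantees when that parameter is chosen from the data. They cover smoothing splines and thin plate splines at arbitrary distinct design points, with any number of correction terms and with independent errors of common variance $\sigma^2$. Let $\mathrm R^*$ be the smallest average mean squared error over the smoothing parameter. If the standardized errors have bounded moments of some order above four, then generalized cross-validation, restricted to fits with at most $n/2$ degrees of freedom, has risk at most $\mathrm R^*(1+o(1))$ whenever $\sigma^2/n\ll \mathrm R^*\ll\sigma^2$, uniformly over designs. With fourteen moments, $n\ge16$ and $\mathrm R^*\le\sigma^2/\sqrt n$, a convex combination of the corrected fits, computed without knowledge of $\sigma$, has risk at most $\mathrm R^*+C\sigma^2/n$. The constant does not depend on the design, the regression function or the correction terms. Examples with linear splines show that this remainder has the best possible order, and that no rule which selects a single smoothing parameter attains it in general.

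*Key Words and Phrases:* Boundary correction, generalized cross-validation, oracle inequality, ordered smoother, thin plate spline.

## 1. Introduction

A smoothing spline of order $m$ makes full use of $2m$ derivatives of the regression function only when that function obeys the natural boundary conditions (Rice and Rosenblatt 1983). Eubank and Speckman (1991) removed this restriction by a least squares adjustment of the residuals. Kim (1998) gave an $O(n)$ algorithm for the adjusted fit, found its asymptotic risk for $m=1$, and proposed to tune it by generalized cross-validation (GCV). He also suggested letting the data decide which correction terms to keep. The risk theory, however, concerns a fixed smoothing parameter and a fixed set of terms. In this paper we bound the risk when both are chosen from the data, with no regularity condition on the design.

Suppose that responses are observed at distinct points $t_1,\ldots,t_n$ of $\mathbb R^d$ according to

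$$y_i=\mu(t_i)+\epsilon_i,\qquad i=1,\ldots,n. \tag{1}$$

The errors are independent with mean zero and variance $\sigma^2>0$, and for some $p>2$

$$\mathrm E|\epsilon_i/\sigma|^{2p}\le\gamma,\qquad i=1,\ldots,n. \tag{2}$$

We write $y$, $\mu$ and $\epsilon$ for the corresponding $n$-vectors. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$.

For an integer $m>d/2$, the thin plate smoothing spline minimizes

$$n^{-1}\sum_{i=1}^n(y_i-f(t_i))^2+\lambda J(f),\qquad J(f)=\int_{\mathbb R^d}|\nabla^mf|^2. \tag{3}$$

When $d=1$ this is the usual smoothing spline (Wahba 1990). Its fitted values are $S_\lambda y$, where

$$S_\lambda=(I+\lambda K)^{-1} \tag{4}$$

and $K$ is the symmetric matrix with $v^TKv=n\inf\{J(f):f(t_i)=v_i \text{ for all } i\}$. We call this the *spline case*. Some of our results hold for (4) with any symmetric positive semidefinite $K$.

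Let $Q$ be any matrix with $n$ rows, and let $P_\lambda$ be the orthogonal projection onto the column space of $(I-S_\lambda)Q$. The corrected estimator is

$$\tilde\mu_\lambda=H_\lambda y,\qquad H_\lambda=S_\lambda+P_\lambda(I-S_\lambda). \tag{5}$$

In Kim (1998) the columns of $Q$ come from $2m$ polynomials, one for each boundary condition. If they are covariates, (5) is the partial linear fit of Speckman (1988) with smoother $S_\lambda$. The choice $Q=0$ gives the ordinary spline.

Put $A_\lambda=I-H_\lambda$, $B=\|A_\lambda\mu\|^2$, $V=\|H_\lambda\|_F^2$ and $T=\operatorname{tr}H_\lambda$. The loss and risk are

$$\mathrm L_n(\lambda)=n^{-1}\|\tilde\mu_\lambda-\mu\|^2,\qquad \mathrm R_n(\lambda)=\mathrm E\,\mathrm L_n(\lambda)=n^{-1}(B+\sigma^2V). \tag{6}$$

Since $B=\min_b\|(I-S_\lambda)(\mu-Qb)\|^2$ and $H_\lambda=P_\lambda+(I-P_\lambda)S_\lambda$, one has the Eubank/Speckman bound

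$$\mathrm R_n(\lambda)\le\min_b \mathrm R_n^0(\lambda;\mu-Qb)+\sigma^2\operatorname{rank}(Q)/n. \tag{7}$$

Here $\mathrm R_n^0(\lambda;v)$ is the risk of the uncorrected smoother at the mean vector $v$. We ask whether an estimator that has to learn $\lambda$ can achieve the infimum of (7) over $\lambda$.

Much is known about tuning the uncorrected smoother. GCV is due to Craven and Wahba (1979). Li (1986) proved that it is asymptotically optimal in probability for normal errors, under an eigenvalue condition that holds for regular designs. Finite sample bounds for unbiased risk criteria are given by Kneip (1994); see also Cao and Golubev (2006). For normal errors with known variance, Bellec and Yang (2020) showed that a convex combination of the fits exceeds the best risk by only $C\sigma^2/n$.

These arguments use the fact that the $S_\lambda$ are *ordered smoothers*: they are symmetric, they commute, and they decrease with $\lambda$. The $H_\lambda$ are in general neither symmetric nor commuting. For general linear estimators with bounded operator norms, Bellec (2018) obtains the remainder $C\sigma^2n^{-1}\log G$ for $G$ candidates. This grows without limit as the grid of $\lambda$ values is refined.

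We prove two main results. Theorem 2 bounds the expected loss of GCV in the spline case, assuming only (2) and that the best risk is at most $\sigma^2/4$. The search is limited to $T\le n/2$, but there is no eigenvalue or design condition. This appears to be new even for $Q=0$. Theorem 3 obtains the remainder $C\sigma^2/n$ for every $K$ and every $Q$, assuming (2) with $p=7$ and a variance estimator with mean squared error $O(\sigma^4/n)$. In neither theorem does the constant depend on the rank of $Q$, so the correction is not being treated as a small perturbation.

Section 2 defines the two estimators and describes their computation. Section 3 contains the risk bounds and lower bounds. The lemmas on which they rest are proved in Section 4.

## 2. Computation of the estimators

Let $\mathcal Q$ be a finite list of correction matrices. For Kim's polynomials it could consist of all $4^m$ subsets of the columns. A *candidate* is a pair $a=(\lambda,Q)$. We fix a nonempty closed set $\mathcal A\subset[0,\infty]\times\mathcal Q$ of candidates, which may be a grid or the whole product. The endpoints are defined by continuity; see (11) below. We index the quantities in (5) and (6) by $a$ and set

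$$\mathrm R^*=\min_{a\in\mathcal A}\mathrm R_n(a).$$

The first estimator is $\tilde\mu_{\hat a}$, where $\hat a$ minimizes

$$\mathrm{GCV}(a)=\frac{n^{-1}\|y-\tilde\mu_a\|^2}{(1-T(a)/n)^2} \tag{8}$$

over $\mathcal A_0=\{a\in\mathcal A:T(a)\le n/2\}$. Throughout, ties are broken in any measurable way.

The second estimator is a mixture. For a finitely supported probability vector $\theta$ on $\mathcal A$, put $\tilde\mu_\theta=\sum_a\theta_a\tilde\mu_a$. Given an estimator $\hat\sigma^2$, let $\hat\theta$ minimize

$$\tfrac12\|y-\tilde\mu_\theta\|^2+\sum_a\theta_a\left\{\tfrac12\|y-\tilde\mu_a\|^2+2\hat\sigma^2T(a)\right\}, \tag{9}$$

and set $\hat\mu=\tilde\mu_{\hat\theta}$. This is the aggregation criterion of Rigollet (2012) and Dai et al. (2014), in the form used by Bellec (2018). It depends on $\theta$ only through a point in the convex hull of a compact subset of $\mathbb R^{n+1}$, so the minimum exists. We shall see that one may take $\hat\sigma^2=\mathrm{GCV}(\hat a)$.

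When $d=1$ and $Q$ has a bounded number of columns, Kim's algorithm produces each residual vector and each trace in $O(n)$ operations. For $G$ candidates, (8) therefore costs $O(nG)$. The inner products of the residual vectors cost a further $O(nG^2)$, after which (9) is a convex quadratic program in $G$ variables.

The grid need not be fine. Suppose that its successive values have ratio $e^\eta$ and that the optimal $\lambda$ lies between its ends. By (13) below, the best grid value loses at most a factor $\cosh(\sqrt2\,\eta)=1+\eta^2+O(\eta^4)$ in risk, whatever the design.

## 3. Risk bounds

We first put (5) into a more useful form. Let $\mathcal U$ be the sum of the null space of $K$ and the column space of $Q$, and let $k=\dim\mathcal U$. If $k=n$ then $H_\lambda=I$ for all $\lambda$, and every assertion about this family is trivial. Otherwise, let $N$ have orthonormal columns spanning $\mathcal U^\perp$. Set $W=K^+N$, with $K^+$ the Moore–Penrose inverse. Since $\mathcal U^\perp$ lies in the range of $K$, the matrix $W$ has full column rank and $N^TW$ is symmetric and positive definite. For $\tau=1/\lambda$ define

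$$M_\tau=N+\tau W,\qquad G_\tau=M_\tau^TM_\tau,\qquad \Pi_\tau=M_\tau G_\tau^{-1}M_\tau^T. \tag{10}$$

Then $(I-S_\lambda)M_\tau=N$. A vector $u$ in the range of $K$ is orthogonal to the columns of $(I-S_\lambda)Q$ exactly when $(I-S_\lambda)u\in\mathcal U^\perp$, that is, when $u$ is in the range of $M_\tau$. Thus $I-P_\lambda$ and $\Pi_\tau$ agree on the range of $K$, and

$$A_\lambda=M_\tau G_\tau^{-1}N^T,\qquad \Gamma_\lambda:=A_\lambda^TA_\lambda=NG_\tau^{-1}N^T. \tag{11}$$

We also write $A(\tau)$ for $A_{1/\tau}$. It is continuous on $[0,\infty]$, with $A(0)=NN^T$ and $A(\infty)=0$.

Because $G_\tau=I+2\tau N^TW+\tau^2W^TW$, the matrix $\Gamma_\lambda$ increases with $\lambda$ and lies between $0$ and $I$. In particular $\|A_\lambda\|\le1$, $\|H_\lambda\|\le2$ and $T\ge k$.

**Theorem 1.** For every symmetric positive semidefinite $K$, every $Q$ and $\mu$, and $0\le\lambda<\lambda'\le\infty$,

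$$\|(H_\lambda-H_{\lambda'})\mu\|^2\le2\{B(\lambda')-B(\lambda)\},\qquad \|H_\lambda-H_{\lambda'}\|_F^2\le2\{V(\lambda)-V(\lambda')\}. \tag{12}$$

Thus $B$ is nondecreasing, $V$ is nonincreasing, and $k\le V\le n$. If $\mathrm R_n$ is minimized at $\lambda^*\in(0,\infty)$, then

$$\mathrm R_n(\lambda)\le \mathrm R_n(\lambda^*)\cosh\{\sqrt8\log(\lambda/\lambda^*)\}. \tag{13}$$

**Proof.** By continuity it suffices to treat finite positive parameters. The first inequality in (12) is Lemma 1(a) with $v=N^T\mu$. Summing the identity in Lemma 1(a) over an orthonormal basis of vectors $v$ gives

$$\|A(\nu)-A(\tau)\|_F^2=(\tau-\nu)^2\operatorname{tr}(G_\nu^{-1}W^TWG_\tau^{-1}). \tag{14}$$

Since $A(\tau)$ vanishes on $\mathcal U$, it follows that

$$V=k+\|A(0)-A(\tau)\|_F^2=k+\operatorname{tr}(W\tilde G_\lambda^{-1}W^T),$$

where $\tilde G_\lambda=\lambda^2G_\tau=(W+\lambda N)^T(W+\lambda N)$.

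Now apply Lemma 1(a) with $N$ and $W$ interchanged and with $\lambda$ as the parameter. Summing over the columns $v$ of $W^T$ yields

$$(\lambda'-\lambda)^2\operatorname{tr}(W\tilde G_\lambda^{-1}\tilde G_{\lambda'}^{-1}W^T)\le2\{V(\lambda)-V(\lambda')\}.$$

The left side equals (14) with $\tau=1/\lambda$ and $\nu=1/\lambda'$. This proves (12).

For (13), let dots denote derivatives in $\log\tau$. We have $0\le\dot G\le2G$ and $\ddot G\ge0$. The second derivative of $G^{-1}$ therefore satisfies

$$2G^{-1}\dot GG^{-1}\dot GG^{-1}-G^{-1}\ddot GG^{-1}\le8G^{-1}.$$

The same holds for $\tilde G$ as a function of $\log\lambda$. Hence $f(x)=\mathrm R_n(\lambda^*e^x)$ satisfies $f''\le8f$ and $f'(0)=0$. With $g(x)=\cosh(\sqrt8x)$, the function $f'g-fg'$ is nonincreasing and vanishes at $0$. So $f/g$ is largest at $0$. ∎

In what follows, $\psi(u)=u\log^2(e^2/u)$. This function increases on $(0,1]$, while $\psi(u)/u$ decreases. When $\sigma=1$ we use the notation

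$$X[u,F]=u^T\epsilon+\epsilon^TF\epsilon-\operatorname{tr}F.$$

All processes below are continuous in $\lambda$. Bounds for their maxima over finite sets thus extend to suprema by monotone convergence.

**Theorem 2.** Consider the spline case with any distinct design points. Assume (2) for some $p>2$, and suppose that $\mathrm R^*\le\sigma^2/4$. Then

$$\mathrm E\,\mathrm L_n(\hat a)\le \mathrm R^*+C\left\{\sigma\sqrt{\mathrm R^*/n}+\mathrm R^*\psi(\mathrm R^*/\sigma^2)\right\}, \tag{15}$$

where $C$ depends only on $m$, $d$, $p$, $\gamma$ and the number of matrices in $\mathcal Q$.

**Proof.** Rescale so that $\sigma=1$. Put $r=B+V$, and let $r^*=n\mathrm R^*$ be attained at the candidate $o$. We have $r^*\ge1$, because constants lie in the null space of $K$. Also $o\in\mathcal A_0$, because $T\le\sqrt{nV}$.

On $\mathcal A_0$ set $\alpha=(1-T/n)^{-2}$ and $\bar r=\alpha(r-T^2/n)$. Then $0\le\alpha-1\le6T/n$. Lemma 5 gives, for some $C_1\ge1$,

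$$r/C_1\le\bar r\le4r,\qquad |\bar r-r|\le Cr\,\psi(V/n). \tag{16}$$

Using $\operatorname{tr}\Gamma=n-2T+V$, we find that

$$n\,\mathrm{GCV}-\|\epsilon\|^2-\bar r=\alpha X[2\Gamma\mu,\Gamma-I]+(\alpha-1)X[0,I],$$

$$n\mathrm L_n-r=X[2\Gamma\mu-2A\mu,\;H^TH].$$

Let $Z(x)$ be the supremum of the absolute values of these two expressions over the candidates in $\mathcal A_0$ with $r\le x$, and put $Z(x)=0$ if there are none. We claim that

$$\mathrm EZ(x)^p\le Cx^{p/2}. \tag{17}$$

It is enough to treat one matrix $Q$. When $r\le x$, each of $\|\Gamma\mu\|$, $\|A\mu\|$, $\|H^TH\|_F$ and $\|\Gamma-I\|_F=\|H^TH-H-H^T\|_F$ is at most $4\sqrt x$. Let $\Delta$ denote an increment in the direction of increasing $\lambda$. Since $0\le\Delta\Gamma\le I$, we have $\|(\Delta\Gamma)\mu\|^2\le\Delta B$. Moreover,

$$\|\Delta\Gamma\|_F\le2\|\Delta H\|_F,\qquad \|\Delta(H^TH)\|_F\le4\|\Delta H\|_F.$$

By (12), the squared increments of all four quantities sum to at most $Cx$ along any increasing sequence of parameters with $r\le x$. Lemma 4 therefore bounds $X[2\Gamma\mu,\Gamma-I]$ and $X[2\Gamma\mu-2A\mu,H^TH]$ as required. For the remaining term, $\alpha-1\le6\sqrt{x/n}$ and $\mathrm E|X[0,I]|^p\le Cn^{p/2}$. This proves (17).

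Write $\hat r=r(\hat a)$, so that $\hat r\ge r^*$. The definition of $\hat a$ gives

$$\bar r(\hat a)\le\bar r(o)+2Z(\hat r),\qquad n\mathrm L_n(\hat a)\le\hat r+Z(\hat r). \tag{18}$$

Let $x_j=2^{j+3}C_1r^*$. On the event $\hat r\le x_0$, (16) and (18) show that

$$n\mathrm L_n(\hat a)\le r^*+Cr^*\psi(r^*/n)+3Z(x_0).$$

By (17), $\mathrm EZ(x_0)\le C\sqrt{r^*}$.

Suppose instead that $x_{j-1}<\hat r\le x_j$ for some $j\ge1$. By (16) and (18), $\hat r\le4C_1r^*+2C_1Z(\hat r)$, so $\hat r\le4C_1Z(x_j)$. Consequently $n\mathrm L_n(\hat a)\le CZ(x_j)$ and $Z(x_j)\ge x_j/(8C_1)$. These events together contribute at most

$$C\sum_{j\ge1}x_j^{1-p}\,\mathrm EZ(x_j)^p\le C\sum_{j\ge1}x_j^{1-p/2}\le C$$

to $n\,\mathrm E\,\mathrm L_n(\hat a)$. Since $r^*\ge1$, (15) follows. ∎

In particular, $\limsup\mathrm E\,\mathrm L_n(\hat a)/\mathrm R^*\le1$ along any sequence of designs, regression functions and corrections for which $n\mathrm R^*/\sigma^2\to\infty$ and $\mathrm R^*/\sigma^2\to0$, provided that the quantities determining $C$ stay fixed. Mixing the fits removes the term $\sigma\sqrt{\mathrm R^*/n}$.

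**Theorem 3.** Let $K$ be any symmetric positive semidefinite matrix, and assume (2) with $p=7$. For every $\mu$ and every estimator $\hat\sigma^2$, which may use the same data,

$$n^{-1}\mathrm E\|\hat\mu-\mu\|^2\le \mathrm R^*+\frac{C\sigma^2}{n}+\frac{4\,\mathrm E(\hat\sigma^2-\sigma^2)^2}{\sigma^2}. \tag{19}$$

Here $C$ depends only on $\gamma$ and the number of matrices in $\mathcal Q$.

**Proof.** Again take $\sigma=1$ and let $o$ minimize the risk. Put $D_a=H_a-H_o$ and $g=\hat\mu-\tilde\mu_o$. The first step follows Bellec (2018). Restrict (9) to the segment from the point mass at $o$ to $\hat\theta$. Its derivative at $\hat\theta$ is nonpositive, which says that

$$\|g\|^2-2(y-\tilde\mu_o)^Tg+\sum_a\hat\theta_a\left\{\tfrac12\|D_ay\|^2+2\hat\sigma^2\operatorname{tr}D_a\right\}\le0.$$

On the other hand,

$$\|\hat\mu-\mu\|^2-\|\tilde\mu_o-\mu\|^2=\|g\|^2-2(y-\tilde\mu_o)^Tg+2\epsilon^Tg.$$

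This difference of losses is therefore at most

$$\sup_a\left\{2\epsilon^TD_ay-2\hat\sigma^2\operatorname{tr}D_a-\tfrac12\|D_ay\|^2\right\}.$$

Define a distance between candidates by

$$\rho(a,a')^2=\|(H_a-H_{a'})\mu\|^2+\|H_a-H_{a'}\|_F^2, \tag{20}$$

and let $\rho_a=\rho(a,o)$. Then $\mathrm E\|D_ay\|^2=\rho_a^2$ and $|\operatorname{tr}D_a|\le\sqrt n\,\rho_a$. The latter gives

$$2|\hat\sigma^2-1|\,|\operatorname{tr}D_a|\le\rho_a^2/4+4n(\hat\sigma^2-1)^2.$$

Hence the difference of losses is at most

$$\sup_a\{X[u_a,F_a]-\rho_a^2/4\}+4n(\hat\sigma^2-1)^2, \tag{21}$$

where $u_a=2D_a\mu-D_a^TD_a\mu$ and $F_a=2D_a-\tfrac12D_a^TD_a$.

Let $x\ge1$, and let $Y(x)$ be the supremum of $|X[u_a,F_a]|$ over the set $\rho_a\le x$. Since $\|D_a\|\le2$, on this set we have $\|u_a\|\le4x$, $\|F_a\|_F\le3x$ and

$$\|u_a-u_{a'}\|\le5x\,\rho(a,a'),\qquad \|F_a-F_{a'}\|_F\le4\rho(a,a').$$

Take any finite subset whose members share the same $Q$. Its diameter is at most $2x$, so Lemma 3 divides it into at most $Cx^4$ pieces of quadratic variation at most $1$. Lemma 4 applies to each piece with $\Lambda=7x$. Adding the seventh moments over the pieces and over $\mathcal Q$ gives

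$$\mathrm EY(x)^7\le Cx^{11}.$$

Now split the candidates into those with $\rho_a\le1$ and those with $2^{j-1}<\rho_a\le2^j$, $j\ge1$. The supremum in (21) is at most

$$Y(1)+\sum_{j\ge1}Y(2^j)\,\mathbf 1\{Y(2^j)>4^{j-2}\}.$$

Its expectation is at most $C+C\sum_{j\ge1}2^{11j}4^{-6j}\le C$. This proves (19). ∎

**Corollary.** In the spline case assume (2) with $p=7$ and $\mathrm R^*\le\sigma^2/4$, and take $\hat\sigma^2=\mathrm{GCV}(\hat a)$. Then

$$n^{-1}\mathrm E\|\hat\mu-\mu\|^2\le \mathrm R^*+C\{\sigma^2/n+(\mathrm R^*)^2/\sigma^2\}, \tag{22}$$

with $C$ depending only on $m$, $d$, $\gamma$ and the number of matrices in $\mathcal Q$. If also $\mathcal A=[0,\infty]\times\mathcal Q$ and $\mathrm R^*\le\sigma^2/\sqrt n$, then for every $Q\in\mathcal Q$

$$n^{-1}\mathrm E\|\hat\mu-\mu\|^2\le\inf_{\lambda,b}\mathrm R_n^0(\lambda;\mu-Qb)+\{\operatorname{rank}(Q)+C\}\,\sigma^2/n. \tag{23}$$

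**Proof.** Use the notation from the proof of Theorem 2, and put $U=n\hat\sigma^2-\|\epsilon\|^2$. Then

$$\hat r/C_1-Z(\hat r)\le U\le4r^*+Z(r^*).$$

If $2^{j-1}\le\hat r<2^j$, the negative part of $U$ is at most $Z(2^j)\mathbf 1\{Z(2^j)>2^{j-1}/C_1\}$. By (17), its second moment is at most $C\sum_{j\ge1}2^{7j/2-5j}\le C$. Thus $\mathrm EU^2\le C(r^*)^2$.

Since $\mathrm E(\|\epsilon\|^2-n)^2\le Cn$, we obtain $\mathrm E(\hat\sigma^2-1)^2\le C\{n^{-1}+(\mathrm R^*)^2\}$. Now (22) follows from (19), and (23) follows from (22) and (7). ∎

Inequality (23) answers the question raised after (7). Under its conditions, not knowing $\lambda$ and $\sigma$ costs no more than a bounded number of extra correction terms. Taking $b=0$ shows that, up to the stated remainder, the automatic estimator is never worse than the best ordinary spline.

For an illustration, let $d=m=1$, $t_i=(2i-1)/2n$ and $\mu\in C^3[0,1]$. Use Kim's two quadratics and search over all $\lambda$. Put $\beta=\int_0^1(\mu'')^2-(\int_0^1\mu'')^2$, and suppose that $\beta>0$. For $\lambda$ of order $n^{-2/5}$, Theorem 1 of Kim (1998) gives $\mathrm R_n(\lambda)\sim\beta\lambda^2+\sigma^2/(4n\sqrt\lambda)$. Under their respective moment conditions, both automatic estimators therefore have risk at most

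$$5\beta^{1/5}\{\sigma^2/(16n)\}^{4/5}(1+o(1)).$$

We next show that the first remainder terms in (15) and (22) cannot be reduced in order.

**Theorem 4.** Let $d=m=1$ and $Q=0$, let $\lambda$ range over $[0,\infty]$, and let the errors be standard normal. There are absolute constants $c>0$ and $D_0$ with the following properties.

(a) For integers $D_0\le D\le n/8$ there are a design and two mean vectors, each with $D/2\le n\mathrm R^*\le2D$, such that every rule $\hat\lambda(y)$ satisfies $\mathrm E\,\mathrm L_n(\hat\lambda)\ge \mathrm R^*+c\sqrt{\mathrm R^*/n}$ at one of the two.

(b) For $n\ge3$ there is a design on which every estimator has risk at least $\mathrm R^*+c/n$ at some $\mu$.

**Proof.** Here $v^TKv=n\sum_i(v_{i+1}-v_i)^2/(t_{i+1}-t_i)$. Let the first $D-1$ spacings equal $1$, the next equal $\eta$, and the rest equal $\eta^2$. Let $\kappa_1\le\cdots\le\kappa_n$ be the eigenvalues of $K$, with orthonormal eigenvectors $u_j$. As $\eta\to0$ with $n$ and $D$ fixed, the Courant–Fischer theorem gives

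$$\kappa_D=O(1),\qquad\kappa_{D+1}\asymp\eta^{-1},\qquad\kappa_{D+2}\asymp\eta^{-2}.$$

Take $\mu=\vartheta u_{D+1}$ and put $\chi=\sum_{j\le D}(u_j^T\epsilon)^2$. Then $n\mathrm L_n(\lambda)\ge\vartheta^2-o(1)$ for all $\lambda\ge\eta^{1/2}$, and $n\mathrm L_n(\lambda)\ge\chi-o(1)$ for all $\lambda<\eta^{1/2}$. The error terms do not depend on $\lambda$ and tend to zero in mean. Also $n\mathrm R_n(\infty)=\vartheta^2+1$ and $n\mathrm R_n(\eta^{3/2})\to D+1$. For small $\eta$ it follows that

$$\min(\vartheta^2,D)-1\le n\mathrm R^*\le\min(\vartheta^2,D)+2.$$

For (a), let $\vartheta_\pm=\sqrt D\pm s$, $\zeta=(\chi-D)/\sqrt D$ and $\Omega=\{\hat\lambda\ge\eta^{1/2}\}$. For small $\eta$, the two values of $n\{\mathrm E\,\mathrm L_n(\hat\lambda)-\mathrm R^*\}$ sum to at least

$$\sqrt D\left\{\mathrm E_+[\mathbf 1_\Omega(2s-\zeta)]+\mathrm E_-[\mathbf 1_{\Omega^c}(2s+\zeta)]\right\}-s^2-6.$$

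The Neyman–Pearson lemma gives $\mathrm P_+(\Omega)+\mathrm P_-(\Omega^c)\ge2\Phi(-s)$, where $\Phi$ is the standard normal distribution function. The expression in braces is thus at least

$$s\Phi(-s)-2\,\mathrm E(|\zeta|-3s/2)_+.$$

As $D\to\infty$, the last expectation converges to its value for $\zeta\sim N(0,2)$, which is $O(e^{-9s^2/16})$. But $s\Phi(-s)\sim(2\pi)^{-1/2}e^{-s^2/2}$ as $s\to\infty$. Fixing a large $s$ and then a large $D_0$ proves (a).

For (b), take $D=1$ and $\mu=\vartheta_1u_1+\vartheta u_2$. For small $\eta$ and any $\vartheta_1$, we have $n\mathrm R^*\le1$ when $\vartheta=0$ and $n\mathrm R^*\le5/2$ when $\vartheta=2$. Give $\vartheta_1$ a $N(0,s^2)$ prior. Independently, let $\vartheta=2$ with probability $\delta$ and $\vartheta=0$ otherwise.

The posterior mean of $\vartheta$ tends to zero with $\delta$. So for a small absolute $\delta$, the Bayes risk under squared Euclidean loss is at least $s^2/(1+s^2)+3\delta$. The prior mean of $n\mathrm R^*$ is at most $1+3\delta/2$. Taking $s$ large proves (b). ∎

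All of these bounds concern average squared error at the design points. They use independent errors, whereas (7) needs only uncorrelated ones. We make no claim about GCV without the restriction $T\le n/2$, and the constants supplied by the proofs are large.

## 4. Lemmas

For ordered smoothers, squared distances between fits are superadditive along the path. This permits the chaining argument of Bellec and Yang (2020). Our first three lemmas provide a substitute. Superadditivity holds up to a constant while $\Pi_\tau$ changes little, and a large change in $\Pi_\tau$ forces a permanent decrease in a singular value of $A(\tau)$.

**Lemma 1.** Let $N$ and $W$ be matrices of the same size, with $N$ of full column rank and $N^TW$ symmetric positive semidefinite. Use the notation (10). For a fixed vector $v$ put

$$w_\tau=G_\tau^{-1}v,\qquad e_\tau=M_\tau w_\tau,\qquad x_\tau=Ww_\tau.$$

Let $0\le\nu<\tau<\infty$ and $s=\tau-\nu$. Then:

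(a) $\|e_\nu-e_\tau\|^2=s^2x_\nu^Tx_\tau\le2(\|e_\nu\|^2-\|e_\tau\|^2)$.

(b) $\|x_\tau\|\le3\|x_\nu\|$.

(c) If $\|\Pi_\nu-\Pi_\tau\|\le1/2$, then for all $\nu\le\tau_0<\cdots<\tau_l\le\tau$,

$$\sum_{i=1}^l\|e_{\tau_i}-e_{\tau_{i-1}}\|^2\le225\,\|e_\nu-e_\tau\|^2.$$

**Proof.** The assumption on $N^TW$ gives

$$2M_\nu^TM_\tau=G_\nu+G_\tau-s^2W^TW,\qquad G_\tau-G_\nu=s(M_\tau+M_\nu)^TW\ge s^2W^TW. \tag{24}$$

Since $\|e_\tau\|^2=v^Tw_\tau$, the first relation yields the identity in (a). Next write

$$\delta:=e_\nu-e_\tau=M_\nu(w_\nu-w_\tau)-sx_\tau. \tag{25}$$

Expanding the square and using (24),

$$\|M_\nu(w_\nu-w_\tau)\|^2=\|e_\nu\|^2-\|e_\tau\|^2-w_\tau^T(G_\tau-G_\nu)w_\tau\le\|e_\nu\|^2-\|e_\tau\|^2-s^2\|x_\tau\|^2.$$

Together with (25), this proves (a).

By (24),

$$x_\tau-x_\nu=-sWG_\tau^{-1}(M_\tau+M_\nu)^Tx_\nu.$$

Each of $sWG_\tau^{-1/2}$, $M_\tau G_\tau^{-1/2}$ and $M_\nu G_\tau^{-1/2}$ has norm at most $1$. This gives (b).

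For (c), note from (25) that $s\|(I-\Pi_\nu)x_\tau\|=\|(I-\Pi_\nu)\delta\|$. Also $M_\nu^Te_\nu=v=M_\tau^Te_\tau$, and $W^TM_\tau$ is symmetric, so

$$M_\nu^T\delta=(M_\tau-M_\nu)^Te_\tau=sM_\tau^Tx_\tau.$$

Hence $s\|\Pi_\tau x_\tau\|=\|G_\tau^{-1/2}M_\nu^T\delta\|\le\|\Pi_\nu\delta\|$. The decomposition $I=(I-\Pi_\nu)+\Pi_\tau+(\Pi_\nu-\Pi_\tau)$ now gives

$$s\|x_\tau\|\le2\{\|(I-\Pi_\nu)\delta\|+\|\Pi_\nu\delta\|\}\le3\|\delta\|.$$

Split $v=v'+v''$ with $v''=G_\nu w_\tau$, and mark the corresponding paths with primes. Then $e'_\nu=\delta+sx_\tau$ has norm at most $4\|\delta\|$. By the inequality in (a), the squared increments of $e'$ sum to at most $32\|\delta\|^2$.

For the other part, $x''_\nu=x_\tau$. By (b) and the identity in (a), the squared increments of $e''$ sum to at most $9s^2\|x_\tau\|^2\le81\|\delta\|^2$. Since $\sqrt{32}+9<15$, Minkowski's inequality proves (c). ∎

In the next two lemmas $N$ and $W$ are those of Section 3. Let $g_j(\tau)$ be the $j$th smallest eigenvalue of $G_\tau$. By (11), the nonzero singular values of $A(\tau)$ are $\xi_j(\tau)=g_j(\tau)^{-1/2}$. Each is nonincreasing in $\tau$.

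**Lemma 2.** If $0\le\nu<\tau<\infty$ and $\xi_j(\nu)-\xi_j(\tau)\le10^{-6}$ for every $j$, then $\|\Pi_\nu-\Pi_\tau\|\le1/2$.

**Proof.** Let $\beta_j>0$ be the $j$th smallest singular value of $W$, and put $\phi_j(\tau)=\arctan(\tau\beta_j)$. We have

$$\|w\|^2+\tau^2\|Ww\|^2\le w^TG_\tau w\le(\|w\|+\tau\|Ww\|)^2. \tag{26}$$

The Courant–Fischer theorem gives $1+\tau^2\beta_j^2\le g_j(\tau)\le(1+\tau\beta_j)^2$. It also shows that $(g_j(\tau)-1)/\tau$ is nondecreasing, since this is the $j$th eigenvalue of $2N^TW+\tau W^TW$.

Suppose that $\phi_j(\tau)-\phi_j(\nu)>1/3$ for some $j$. Choose $\nu'<\tau'$ in $(\nu,\tau)$ at which $\phi_j$ equals $\phi_j(\nu)+1/9$ and $\phi_j(\nu)+2/9$. Then $\nu'\beta_j\ge1/9$ and $\tau'\beta_j\le9$. Moreover $\tau'/\nu'\ge e^{2/9}$, because $\log\tan\phi$ has derivative at least $2$. Therefore

$$g_j(\tau')-g_j(\nu')\ge\tfrac29\{g_j(\nu')-1\}\ge\tfrac2{729},\qquad g_j(\tau')\le100.$$

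It follows that $\xi_j$ drops by at least $(2/729)/2000>10^{-6}$, a contradiction. Thus no $\phi_j$ changes by more than $1/3$.

Work in an orthonormal eigenbasis of $W^TW$. Given $w$, choose $w'_j$ so that $w'_j(1,\tau\beta_j)$ is the orthogonal projection of $w_j(1,\nu\beta_j)$ onto the line through $(1,\tau\beta_j)$ in $\mathbb R^2$. Then

$$\begin{aligned}\|M_\nu w-M_\tau w'\|^2&\le2\sum_j\{(w_j-w'_j)^2+\beta_j^2(\nu w_j-\tau w'_j)^2\}\\&\le\tfrac29\sum_jw_j^2(1+\nu^2\beta_j^2)\le\tfrac29\|M_\nu w\|^2,\end{aligned}$$

where the last step uses (26). So $\|(I-\Pi_\tau)\Pi_\nu\|<1/2$. For orthogonal projections of equal rank, this norm equals $\|\Pi_\nu-\Pi_\tau\|$. ∎

Fix $Q$ and regard the distance $\rho$ in (20) as a function of two values of $\tau$. The *quadratic variation* of a finite set is the maximum of $\sum_i\rho(\tau_{i-1},\tau_i)^2$ over increasing sequences in the set.

**Lemma 3.** Let $x\ge1$. Every finite subset of $[0,\infty]$ with $\rho$-diameter at most $x$ is a union of at most $Cx^4$ sets of quadratic variation at most $1$, where $C$ is an absolute constant.

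**Proof.** If $\infty$ is present, make it a piece by itself. Divide the other points into consecutive groups. Start a new group at the first point where some $\xi_j$ has dropped by more than $10^{-6}$ since the start of the current group.

Let the groups start at $\tau_0<\cdots<\tau_l$. Since the $\xi_j$ are monotone,

$$10^{-12}\,l\le\sum_{i,j}\{\xi_j(\tau_{i-1})-\xi_j(\tau_i)\}^2\le\sum_j\{\xi_j(\tau_0)-\xi_j(\tau_l)\}^2\le\|A(\tau_0)-A(\tau_l)\|_F^2\le x^2.$$

The third inequality is that of Mirsky (1960): the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance. There are thus at most $Cx^2$ groups.

Lemma 2 applies to the two ends of each group. Use Lemma 1(c) with $v=N^T\mu$ and with $v$ running through an orthonormal basis, and add the results. This shows that each group has quadratic variation at most $225x^2$.

Finally, divide each group from left to right into maximal runs of quadratic variation at most $1$. Every run but the last has quadratic variation above $1$ once the next point is adjoined. The sequences that witness this can be concatenated, so a group contains at most $225x^2+1$ runs. ∎

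The following maximal inequality is a standard chaining bound.

**Lemma 4.** Assume (2) with $\sigma=1$ and $p>2$. Let $(u_t,F_t)$ be indexed by a finite ordered set, with $\|u_t\|^2+\|F_t\|_F^2\le\Lambda^2$ for all $t$. Suppose that along every increasing sequence

$$\sum_i\left\{\|u_{t_i}-u_{t_{i-1}}\|^2+\|F_{t_i}-F_{t_{i-1}}\|_F^2\right\}\le\Lambda^2.$$

Then $\mathrm E\max_t|X[u_t,F_t]|^p\le C\Lambda^p$, where $C$ depends only on $p$ and $\gamma$.

**Proof.** The moment inequalities of Whittle (1960) for linear and quadratic forms in independent variables give

$$\mathrm E|X[u,F]|^p\le C(\|u\|^2+\|F\|_F^2)^{p/2}.$$

In the norm $(\|u\|^2+\|F\|_F^2)^{1/2}$, let $E_j$ be a maximal set of the pairs with mutual distances greater than $2^{-j}\Lambda$. By hypothesis it has at most $1+4^j$ members. For large $j$ it contains every distinct pair.

Link each member of $E_{j+1}$ to a member of $E_j$ within distance $2^{-j}\Lambda$. By Minkowski's inequality, the $L^p$ norm of the maximum is at most

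$$C\Lambda\Big\{2^{1/p}+\sum_{j\ge0}(1+4^{j+1})^{1/p}2^{-j}\Big\}.$$

The series converges because $p>2$. ∎

Our last lemma removes the need for design conditions in Theorem 2. The subdivision of cubes in its proof is of the kind introduced by Birman and Solomyak (1967).

**Lemma 5.** In the spline case, suppose that $T\le n/2$ and put $\bar V=V-T^2/n$. For every design and every $Q$,

$$T\le C\bar V\log(en/\bar V), \tag{27}$$

where $C$ depends only on $m$ and $d$. Consequently,

$$V\le C\bar V,\qquad T/n\le C\psi(V/n),\qquad T^2/n\le CV\psi(V/n).$$

**Proof.** We have $\bar V=\|(1-T/n)I-A_\lambda\|_F^2$. Since $A_\lambda$ vanishes on $\mathcal U$, it follows that $\bar V\ge k/4$. This settles $\lambda=\infty$, where $T=k$. The value $\lambda=0$ is excluded by $T\le n/2$, so let $0<\lambda<\infty$.

Let $q\ge1$ be the number of eigenvalues of $S_\lambda$ that are at least $3/4$. A corresponding unit eigenvector $u$ satisfies $\|A_\lambda u\|\le\|(I-S_\lambda)u\|\le1/4$. Hence $\bar V\ge q/16$. By (5), $T\le\operatorname{tr}S_\lambda+k$. Since $x\log(en/x)$ increases on $(0,n]$, (27) will follow from

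$$\operatorname{tr}S_\lambda\le Cq\log(en/q). \tag{28}$$

Fix a smooth function $\varphi$ that equals $1$ on $[0,1]^d$ and has compact support in $(-1,2)^d$. Put $c_0=3J(\varphi)$. Let $\omega$ be a half-open dyadic cube of side $h$ containing $n_\omega$ design points. Call it *heavy* if

$$n_\omega h^{2m-d}\ge c_0n\lambda.$$

The copy $\varphi_\omega$ of $\varphi$ rescaled to a heavy cube satisfies

$$n\lambda J(\varphi_\omega)=n\lambda h^{d-2m}J(\varphi)\le\tfrac13\sum_i\varphi_\omega(t_i)^2.$$

The cubes of a given side fall into $3^d$ classes, within each of which these copies have disjoint supports. On the span of the sampled copies from the heavy cubes of one class, $\lambda v^TKv\le\|v\|^2/3$. This span therefore has dimension at most $q$. So there are at most $3^dq$ heavy cubes of any given side.

Let $h_0$ be the smallest dyadic length with $h_0^{2m-d}\ge c_0n\lambda$. Every occupied cube of side $h_0$ is heavy. Since $2m-d\ge1$, a heavy cube of side $2^{-j}h_0$ contains at least $2^{j-1}$ points. The number of heavy cubes of side at most $h_0$ is thus at most

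$$\sum_{j\ge0}\min(3^dq,\,2^{1-j}n)\le Cq\log(en/q).$$

Every design point lies in a nonheavy dyadic child of one of these cubes. To prove (28), it remains to show that $\sum_{t_i\in\omega}(S_\lambda)_{ii}\le C$ for each occupied nonheavy cube $\omega$.

By (4), $(S_\lambda)_{ii}$ is the supremum of $f(t_i)^2$ over functions with

$$\sum_jf(t_j)^2+n\lambda J(f)\le1.$$

For such an $f$, the Sobolev and Poincaré inequalities on $\omega$ provide a polynomial $f_0$ of degree less than $m$ with

$$\sup_\omega|f-f_0|^2\le Ch^{2m-d}J(f)\le C/n_\omega.$$

It follows that $\sum_{t_j\in\omega}f_0(t_j)^2\le C$.

Let $\ell_i$ be the diagonal entries of the least squares projection onto polynomials of degree less than $m$, using only the design points in $\omega$. These entries sum to at most the dimension of that polynomial space, and

$$f_0(t_i)^2\le\ell_i\sum_{t_j\in\omega}f_0(t_j)^2.$$

Hence $(S_\lambda)_{ii}\le C(\ell_i+1/n_\omega)$. Summing over the points in $\omega$ proves (28), and so (27).

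Finally, $\bar V\le V\le n$. Inequality (27) gives $T/n\le C\psi(\bar V/n)$ and $T^2/n\le C\bar V\psi(\bar V/n)$. The three consequences follow because $\psi$ is increasing and bounded on $(0,1]$. ∎
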